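# Weak Crosstalk in Binary Orthogonal Interference Networks: The Loss of the Random Coding Scheme

Claude

*Autonomous unpublished manuscript*

*Abstract*—Khosravi-Farsani and Marvasti gave a random coding region for the two-transmitter/two-receiver Interference Network with General Message Sets (IN-GMS). It is the capacity region when the network consists of two orthogonal Multiple Access Channels (MACs). In this paper, we show that this optimality can be destroyed by arbitrarily weak crosstalk. We consider MACs with binary inputs and outputs that are *regular*: the transition probabilities are positive, and the optimal input is unique, interior and nondegenerate. We study the sum rate of the six non-cooperative messages under crosstalk of strength ε → 0. For every crosstalk pattern outside a subspace of codimension two, the region falls short of the sum capacity by Θ(ε²). When both MACs are hard-limited adders, we determine the sum capacity up to o(ε²). To this order, the region collects exactly half of the gain available over treating crosstalk as noise, and two-letter codes collect all of it. Finally, for every k, the k-letter extension of the region is also suboptimal for an open set of regular networks and crosstalk patterns.

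## I. INTRODUCTION

The IN-GMS of [1] has two transmitters, two receivers and nine messages, and it contains the interference, broadcast and X channels. The achievable region of [1, Th. 1] combines superposition coding for the MAC [2] with Marton's binning for the Broadcast Channel (BC) [3]. By [1, Th. 2], this region is optimal for orthogonal networks, where each transmitter has a separate input for each receiver. Since physical links are never perfectly isolated, we ask how far the region can be improved when a little crosstalk is present.

Single-letter random coding is known to be loose in general. Nair, Xia and Yazdanpanah [4] showed this for weighted sum rates of the Han–Kobayashi region. Huang, Liu and Liu [5] showed it for Marton's region, by a computer-assisted example with a very large alphabet. The closest earlier result is due to Philosof and Zamir [6], who proved that linear codes beat random binning at the two transmitters of a MAC with strong interference.

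For weak interference, several results point the other way. Under suitable hypotheses, treating interference as noise is exactly sum-rate optimal in Gaussian X channels [7] and in interference channels [8], [9]. One might therefore expect [1, Th. 2] to extend to a neighborhood of the orthogonal networks, at least for the sum rate.

In this paper, we show that it does not. For regular binary networks, the non-cooperative sum rate, and small ε, we prove the following:

1. The region of [1] loses Θ(ε²) for almost every crosstalk pattern.
2. For hard-limited adders, the loss is determined exactly to second order, by a converse that holds for all codes.
3. No fixed multi-letter extension of the region removes the loss on all these networks.

The loss arises in the combination of the two building blocks. A MAC with a unique optimal input distribution can have many optimal input *processes*, because the memory of one input can cancel that of the other at the output. Memory brings nothing to the MAC itself, but it makes binning cheaper.

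That spreading sequences can preserve the sum capacity of a MAC is familiar from code-division multiple access [10]. Our converse uses an artificial receiver, following the approach of Gohari and Nair [11].

Section II gives the model and Section III the results. The upper bounds are proved in the Appendix.

## II. PRELIMINARIES AND DEFINITIONS

Logarithms are natural, and a *bit* takes values in {−1, +1}. A bit of mean x has entropy log 2 − φ(x), where

$$\varphi(x)=\tfrac{x^2}{2}+\tfrac{x^4}{12}+O(x^6),\qquad \varphi'=\operatorname{artanh},\qquad \varphi''\ge1,\qquad \tfrac{x^2}{2}\le\varphi(x)\le x^2\log2 .$$

For a sequence of length n, random or not, we write $\langle F\rangle=\frac1n\sum_t E F_t$. Asymptotic notation refers to ε ↓ 0. The implied constants, and positive constants denoted by c, may depend on the network. They never depend on the blocklength n of a code.

**The network:** Transmitter i sends a pair of bits $X_i=(A_i,B_i)$, i = 1, 2. Put $A=(A_1,A_2)$, $B=(B_1,B_2)$ and $X=(X_1,X_2)$. The receivers observe bits Y and Z through a memoryless channel with

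$$E[Y|x]=v_Y(a)+\varepsilon f_Y(x),\qquad E[Z|x]=v_Z(b)+\varepsilon f_Z(x). \tag{1}$$

The *crosstalk pattern* $(f_Y,f_Z)$ is an arbitrary fixed pair of real functions. For ε = 0 the network is orthogonal in the sense of [1]. Only the marginal channels matter. We therefore take the outputs, and any copies of them, to be conditionally independent given the inputs.

Transmitter i has a message $M_{i1}$ for Y, a message $M_{i2}$ for Z, and a message $M_{i0}$ for both. The three cooperative messages have rate zero. We compare three sum rates:

- C(ε) is the sum capacity. It equals the sum capacity of the X channel, since a common message may be relabeled as private.
- $R^{(k)}(\varepsilon)$ is the largest sum rate per channel use in the closure of the region [1, (7)], applied to blocks of k channel uses. We read its inequalities as non-strict. Thus $R^{(1)}$ belongs to the region itself.
- T(ε) is the maximum of I(A;Y) + I(B;Z) over four independent input bits. It is the rate obtained by treating crosstalk as noise.

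*Definition:* The MAC $v_Y$ is *regular* if $|v_Y|<1$ and the following holds. As a function of the means of two independent inputs, I(A;Y) has a unique maximizer, which lies in $(-1,1)^2$ and has a negative definite Hessian. The network is regular if $v_Y$ and $v_Z$ are.

Regularity is an open condition, and the maximizer varies continuously. For examples, take $v_Y=\alpha_1a_1+\alpha_2a_2$ with $0<\alpha_1\le\alpha_2$. With input means $m_1,m_2$,

$$I(A;Y)=\text{const}+\kappa m_1m_2-\varphi(\alpha_1m_1+\alpha_2m_2),\qquad \kappa=\tfrac12[\varphi(\alpha_2+\alpha_1)-\varphi(\alpha_2-\alpha_1)].$$

Since $\varphi(x)\ge x^2/2$, this MAC is regular, with uniform optimal inputs, whenever $0<\kappa<2\alpha_1\alpha_2$. This holds in two cases:

- $\alpha_1=\alpha_2<1/2$, because $\varphi(x)<x^2$ for x ≠ 0.
- $\alpha_1+\alpha_2\le3/4$, because artanh x < 2x on (0, 3/4].

From now on the network is regular. Let π be the product of the four optimal input laws at ε = 0. Let $\bar a_i,\bar b_i$ be the inputs standardized to mean 0 and variance 1 under π. Write

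$$v_Y=y+\alpha_1\bar a_1+\alpha_2\bar a_2+\alpha_{12}\bar a_1\bar a_2,\qquad v_Z=z+\beta_1\bar b_1+\beta_2\bar b_2+\beta_{12}\bar b_1\bar b_2 .$$

The diagonal entries of the Hessians are proportional to $\alpha_i^2$ and $\beta_i^2$, so $\alpha_1,\alpha_2,\beta_1,\beta_2$ are nonzero. Define $g=(g_1,g_2)$ by

$$g_i=E_\pi\Big[\bar A_i\bar B_i\Big\{\big(\varphi'(v_Y(A))-\varphi'(y)\big)f_Y(X)+\big(\varphi'(v_Z(B))-\varphi'(z)\big)f_Z(X)\Big\}\Big]. \tag{2}$$

The linear map $(f_Y,f_Z)\mapsto g$ is onto: take $f_Z=0$ and $f_Y=\bar a_i\bar b_i(\varphi'(v_Y)-\varphi'(y))$. Hence g ≠ 0 outside a subspace of codimension two.

An input law $p(x_1)p(x_2)$ is determined by

$$\mu=(E\bar A_1,E\bar A_2,E\bar B_1,E\bar B_2),\qquad \rho=(\rho_1,\rho_2),\quad \rho_i=\operatorname{Cov}(\bar A_i,\bar B_i).$$

Put $\Phi_\varepsilon(\mu,\rho)=I(A;Y)+I(B;Z)$, so that $T=\max_\mu\Phi_\varepsilon(\mu,0)$.

***Lemma 1)*** Uniformly over these input laws,

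$$\Phi_\varepsilon(\mu,\rho)=\Phi_\varepsilon(\mu,0)+\varepsilon g\cdot\rho+O(\varepsilon|\mu|^2+\varepsilon|\rho|^2+\varepsilon^3), \tag{3}$$

$$\Phi_\varepsilon(\mu,\rho)\le T-c|\mu|^2+O(\varepsilon|\rho|+\varepsilon^2), \tag{4}$$

$$\Phi_\varepsilon(\mu,\rho)\le T+\varepsilon g\cdot\rho+O(\varepsilon|\rho|^2+\varepsilon^3). \tag{5}$$

*Proof:* We have $I(A;Y)=E\varphi(E[Y|A])-\varphi(EY)$. Thus $\Phi_\varepsilon-\Phi_0=O(\varepsilon)$, and $\Phi_0$ does not depend on ρ. This proves (3) outside any fixed neighborhood of (μ, ρ) = 0.

Near the origin, $\Phi_\varepsilon(\mu,\rho)-\Phi_\varepsilon(\mu,0)$ is smooth and vanishes when ε = 0 or ρ = 0. Its mixed derivative in ε and $\rho_i$, computed along the laws $\pi(1+\rho_i\bar a_i\bar b_i)$, is $g_i$. This gives (3).

By regularity,

$$\Phi_\varepsilon(\mu,0)\le\Phi_\varepsilon(0,0)-2c|\mu|^2+O(\varepsilon|\mu|)\le T-c|\mu|^2+O(\varepsilon^2).$$

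With (3), this gives (4). To obtain (5), average this bound, with a weight of order ε, and the bound $\Phi_\varepsilon(\mu,0)\le T$. This absorbs the term $O(\varepsilon|\mu|^2)$ in (3). ∎

**Four elementary inequalities:** First, $\varphi''\ge1$ implies that, for any bit Y,

$$I(Q';Y|Q)\ge\tfrac12E\operatorname{Var}\big(E[Y|Q,Q']\,\big|\,Q\big). \tag{6}$$

Second, by Pinsker's inequality, the mutual information of two bits is at least half their squared covariance.

Third, suppose that Y depends on the other variables only through X, and Z only through $X^*$. The chain rule gives

$$I(U,Y;V,Z)\le I(U;V)+I(X;Y|U)+I(X^*;Z|V). \tag{7}$$

Fourth, in the network (1), every Markov chain $Q\to X^n\to Y^n$ satisfies

$$I(X^n;Y^n|Q,A^n)=O(\varepsilon^2n), \tag{8}$$

$$I(Q,A^n;Y^n)\le\sum_t\Big[I(A_t;Y_t)+O(\varepsilon^2)\,I(Q,A^n,Y^{t-1};B_t)\Big]. \tag{9}$$

Indeed, given $A_t$, changing the law of $B_t$ by d in total variation changes the mean of $Y_t$ by O(εd). The resulting divergence is $O(\varepsilon^2d^2)$. This proves (8). With Pinsker's inequality and $I(Q,A^n;Y^n)\le\sum_tI(Q,A^n,Y^{t-1};Y_t)$, it proves (9). The same bounds hold for Z with A and B exchanged.

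## III. MAIN RESULTS

We first describe the idea on an example. Let 0 < α < 1/2 and

$$E[Y|x]=\alpha(a_1+a_2)+\varepsilon(b_1+b_2),\qquad E[Z|x]=\alpha(b_1+b_2)+\varepsilon(a_1+a_2).$$

Suppose each transmitter uses binning to give its two uniform bits a small correlation r. This costs φ(r) per transmitter, and the sum rate is

$$\varphi(2\alpha+2\varepsilon r)-2\varphi(r).$$

Now let transmitter 1 send $(X_1,X_1)$ and transmitter 2 send $(X_2,-X_2)$ over two channel uses. At each receiver the two autocorrelations cancel. The two outputs are therefore independent, and the MAC loses nothing. But binning is now paid for once per two uses, so the sum rate is at least

$$\varphi(2\alpha+2\varepsilon r)-\varphi(r).$$

After optimizing r, the second-order gain is doubled. The next theorem shows that such an improvement always exists, and that no choice of the nine auxiliary variables of [1] reproduces it.

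***Theorem 1)*** For every regular network there is $c_0>0$ such that, for every crosstalk pattern,

$$R^{(1)}=T+\tfrac12|g|^2\varepsilon^2+o(\varepsilon^2),$$

$$T+\big(\tfrac12+c_0\big)|g|^2\varepsilon^2-o(\varepsilon^2)\le R^{(2)}\le C\le T+O(\varepsilon^2).$$

In particular, $C-R^{(1)}=\Theta(\varepsilon^2)$ whenever g ≠ 0.

*Remarks:*

1. For g ≠ 0 and all small ε > 0, the nine-dimensional region of [1] is strictly smaller than the capacity region.
2. The rate transfers and rate splitting of [1] move rate among the messages of one transmitter. They do not increase the sum, so they do not remove the gap.

The proof has three parts: a coding scheme, an upper bound on the region, and an upper bound on the capacity.

*Definition:* Fix a regular MAC, an integer L ≥ 1 and δ ∈ [0,1]. With probability δ let $A_1^L$ repeat a single bit, and otherwise let it be i.i.d., in both cases with the optimal marginal. We seek a law for an independent block $A_2^L$ under which $Y^L$ is i.i.d. with mean y. This is a linear system of $2^L$ equations in $2^L$ unknowns. The pair (L, δ) is *admissible* if the system is nonsingular and its solution is strictly positive.

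The solution is then a probability law. It has the optimal marginals, because $\alpha_2\ne0$. Nonsingularity and positivity persist under small changes of the MAC and of the input means.

For L = 2, the equations say that $E\bar A_{21}=E\bar A_{22}=0$ and that $\delta_2=E\bar A_{21}\bar A_{22}$ satisfies

$$\alpha_1^2\delta+\alpha_2^2\delta_2+\alpha_{12}^2\delta\delta_2=0. \tag{10}$$

Hence (2, δ) is admissible for all small δ > 0, and then $\delta_2<0$.

***Lemma 2)*** Let (L, δ) be admissible for both MACs. For the resulting block laws put

$$\Gamma_i=\frac1L\sum_{t,t'=1}^{L}E[\bar A_{it}\bar A_{it'}]\,E[\bar B_{it}\bar B_{it'}].$$

Then $\Gamma_1=1+(L-1)\delta^2$, $\Gamma_2\ge0$, and

$$R^{(L)}\ge T+\tfrac12(\Gamma_1g_1^2+\Gamma_2g_2^2)\varepsilon^2-o(\varepsilon^2).$$

*Proof:* The value of $\Gamma_1$ is immediate. For independent blocks, $L\Gamma_2$ is the second moment of $\sum_t\bar A_{2t}\bar B_{2t}$, so $\Gamma_2\ge0$.

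*Input laws:* Let $\mu^\varepsilon$ attain T. By (4), $\mu^\varepsilon=O(\varepsilon)$. Under the independent inputs with these means, put $v_Y^\varepsilon(a)=E[Y|A=a]$, and define $v_Z^\varepsilon$ likewise. Solve the two linear systems for these MACs and these means. The resulting block laws converge to those at ε = 0.

Let $\tilde a_{it},\tilde b_{it}$ be $\bar a_{it},\bar b_{it}$ minus their new means. The transmitters are independent, and transmitter i uses the law

$$P(a_i^L)\,P(b_i^L)\Big(1+\varepsilon g_i\sum_t\tilde a_{it}\tilde b_{it}\Big).$$

This preserves the laws of $A_i^L$ and $B_i^L$. It gives $\rho_{it}=O(\varepsilon)$ and

$$\sum_t\rho_{it}=L\Gamma_ig_i\varepsilon+o(\varepsilon),\qquad I(A_i^L;B_i^L)=\tfrac L2\Gamma_ig_i^2\varepsilon^2+o(\varepsilon^2). \tag{11}$$

*Encoding and decoding:* In [1, Th. 1] take $U_i=A_i^L$ and $V_i=B_i^L$ for i = 1, 2, and let the other auxiliaries be constant. The conditions reduce to two requirements. The bin rates at transmitter i must total at least $I(A_i^L;B_i^L)$. The codebook rates at each receiver must lie in its MAC region.

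Use a corner point of each MAC region. Its coordinates are bounded away from zero, since $\alpha_i,\beta_i\ne0$, so they exceed the bin rates. Therefore

$$LR^{(L)}\ge I(A^L;Y^L)+I(B^L;Z^L)-\sum_iI(A_i^L;B_i^L). \tag{12}$$

*Evaluation:* Write $E[Y|x]=v_Y^\varepsilon(a)+\varepsilon f^\perp(a,b)$, where $f^\perp$ has mean zero over b. The blocks $A^L$ and $B^L$ are within O(ε) of being independent. Hence, for every set D of times,

$$E\prod_{t\in D}Y_t=E\prod_{t\in D}v_Y^\varepsilon(A_t)+O(\varepsilon^2).$$

So the law of $Y^L$ is within $O(\varepsilon^2)$ of a positive i.i.d. law, and $\sum_tH(Y_t)-H(Y^L)=O(\varepsilon^4)$. Since $H(Y^L|A^L)\le\sum_tH(Y_t|A_t)$, we get

$$I(A^L;Y^L)\ge\sum_tI(A_t;Y_t)-O(\varepsilon^4).$$

The same holds for Z. Substituting (3) and (11) in (12) proves the lemma. ∎

***Lemma 3)*** For every fixed k, $\;R^{(k)}\le T+\frac k2|g|^2\varepsilon^2+o(\varepsilon^2)$.

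***Lemma 4)*** $C\le T+O(\varepsilon^2)$.

These two lemmas are proved in Appendices A and B.

*Proof of Theorem 1)* Lemma 2 with L = 1 and Lemma 3 with k = 1 give the expansion of $R^{(1)}$. Now take L = 2 and a small δ > 0. Then $\Gamma_1>1$. By (10), both autocorrelations of transmitter 2 are negative, so $\Gamma_2>1$ as well. Lemmas 2 and 4 complete the proof. ∎

Next, we present a class of networks for which the loss is found exactly.

*Definition:* A MAC is a *hard-limited adder* if $v(a)=\alpha(a_1+a_2)$ with 0 < α < 1/2. An example is $Y=\operatorname{sign}(A_1+A_2+N)$ with zero-mean Gaussian noise N. Such a MAC is regular by Section II.

***Theorem 2)*** Let $v_Y=\alpha(a_1+a_2)$ and $v_Z=\beta(b_1+b_2)$ be hard-limited adders. For every crosstalk pattern,

$$C=T+|g|^2\varepsilon^2+o(\varepsilon^2),$$

and $R^{(2)}$ has the same expansion. Consequently, for g ≠ 0,

$$\lim_{\varepsilon\to0}\frac{R^{(1)}-T}{C-T}=\frac12 .$$

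*Remarks:*

1. On these networks, neither longer blocks nor algebraic codes improve on the two-letter scheme at second order.
2. In the opening example, $g_1=g_2=\operatorname{artanh}2\alpha$. The region of [1] therefore loses $(\operatorname{artanh}2\alpha)^2\varepsilon^2+o(\varepsilon^2)$.

*Proof of Theorem 2)* Here (10) gives $\delta_2=-\delta$. Thus (2, δ) is admissible for every δ < 1, with $\Gamma_1=\Gamma_2=1+\delta^2$. Apply Lemma 2, and then let δ → 1. The converse is given in Appendix C. ∎

The factor 1/2 is not the worst case, and two letters do not always suffice.

***Theorem 3)*** For every L there is a nonempty open set of regular pairs $(v_Y,v_Z)$ with the following property. For every crosstalk pattern with $|g_1|>|g_2|$ and every k,

$$\limsup_{\varepsilon\to0}\frac{R^{(k)}-T}{C-T}\le\frac{2k}{L}.$$

In particular, if L > 2k, then $R^{(k)}<C$ for all small ε > 0.

*Proof of Theorem 3)* Consider $v(a)=sa_1+a_2/2$, which is regular for 0 < s ≤ 1/4. At s = 0, the matrix of the linear system for (L, 1) is a tensor power of an invertible binary symmetric channel, and the solution is uniform. By continuity, (L, 1) is admissible for small s > 0, and hence on an open set of regular MACs.

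Take both MACs from this set. Lemma 2 gives $C-T\ge\frac L2g_1^2\varepsilon^2-o(\varepsilon^2)$. Compare this with Lemma 3, using $|g|^2<2g_1^2$. ∎

## CONCLUSION

For regular binary networks, the optimality of the random coding region of [1] does not survive generic weak crosstalk. The loss in the non-cooperative sum rate has exact order ε², and no fixed number of letters removes it on all such networks. For hard-limited adders we found the sum capacity to second order. The exact second-order coefficient for other regular MACs, and the case of larger alphabets, remain open.

## APPENDIX

### A. Proof of Lemma 3

Constants in this part may depend on k.

*Step 1: A bound on the region.* In the notation of [1], put $Q=(W_0,U_0,V_0)$, $W=(W_1,W_2)$, $U=(U_1,U_2)$ and $V=(V_1,V_2)$. Given Q, the tuples $(W_i,U_i,V_i,X_i^k)$, i = 1, 2, are independent. Let

$$h_Y=\sum_{i=1}^2\big[H(W_i|W_0)+H(U_i|W_0,U_0,W_i)\big],\qquad h_Z=\sum_{i=1}^2H(V_i|W_0,V_0,W_i).$$

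Add decoding constraint 9 of receiver 1 and decoding constraint 3 of receiver 2 in [1, (7)]. In the entropy form [1, (42)], they bound the sum of the six rates and their six bin rates by

$$h_Y+h_Z-H(W,U|W_0,U_0,Y^k)-H(V|W_0,V_0,W,Z^k).$$

The last covering constraint, summed over i = 1, 2, says that these bin rates total at least $h_Y+h_Z-H(W,U,V|Q)$. Hence the sum rate is at most

$$I(W,U;Y^k|Q)+I(V;Z^k|W,Q)-I(U;V|W,Q).$$

Average this bound with its mirror image, and fix the best value of Q. We obtain $kR^{(k)}\le\sup F$, where the two transmitters' tuples are independent and

$$F=I(W,U,A^k;Y^k)+I(W,V,B^k;Z^k)-\Pi-\gamma_1-\gamma_2,$$

$$\Pi=I(A^k;Y^k|W,U)+I(B^k;Z^k|W,V)+\tfrac12I(W;Y^k)+\tfrac12I(W;Z^k),\qquad \gamma_i=I(U_i;V_i|W_i).$$

We may assume F ≥ kT. Then (9) and (4) show that Π, $\gamma_i$ and $|\mu_t|^2$ are all O(ε).

*Step 2: The auxiliaries nearly determine the inputs.* By (6) and (8), $E\operatorname{Var}(v_Y(A_t)|W,U)=O(\Pi+\varepsilon^2)$. Conditioning also on $A_{2t}$, we see that the left side is at least

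$$E(\alpha_1+\alpha_{12}\bar A_{2t})^2\cdot E\operatorname{Var}(\bar A_{1t}|W_1,U_1).$$

The first factor is bounded below, because $\mu_t\to0$. The other three inputs are treated in the same way. So there are estimates $\hat A_{it}(W_i,U_i)$ and $\hat B_{it}(W_i,V_i)$ with error probability $O(\Pi+\varepsilon^2)$.

Applying (6) to $I(W_i;Y_t)$ and $I(W_i;Z_t)$ shows that $E[\bar A_{it}|W_i]$ and $E[\bar B_{it}|W_i]$ have variance $O(\Pi+\varepsilon^2)$.

*Step 3: The cost of correlation.* Let r be the conditional covariance, given $W_i$, of $\hat A_{it}$ and $\hat B_{it}$, scaled as $\bar A_{it}$ and $\bar B_{it}$ are. By Step 2,

$$\rho_{it}=Er+O(\Pi+\varepsilon^2).$$

Also $\gamma_i\ge I(\hat A_{it};\hat B_{it}|W_i)$, so $Er^2=O(\gamma_i)$ by Pinsker's inequality. The conditional law of the two estimates therefore tends in probability to the law of $(A_i,B_i)$ under π. Outside an event of probability o(1), their mutual information given the value of $W_i$ is thus $(\frac12+o(1))r^2$. Apply the Cauchy–Schwarz inequality on that event and on its complement. This gives

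$$|\rho_{it}|\le(1+o(1))\sqrt{2\gamma_i}+O(\Pi+\varepsilon^2). \tag{13}$$

*Step 4: Conclusion.* By Step 2 and (8),

$$I(W,U,A^k,Y^{t-1};B_t)\le I(W;B_t)+\gamma_1+\gamma_2+H(A^k|W,U)+H(B_t|W,V)+O(\varepsilon^2)=o(1).$$

So the error terms in (9) are $o(\varepsilon^2)$, and likewise for Z. By (5) and (13),

$$F\le kT+\sum_i\Big[(1+o(1))k\varepsilon|g_i|\sqrt{2\gamma_i}-(1-O(\varepsilon))\gamma_i\Big]-(1-O(\varepsilon))\Pi+o(\varepsilon^2).$$

Maximizing over $\gamma_i,\Pi\ge0$ gives $F\le kT+\frac{k^2}{2}|g|^2\varepsilon^2+o(\varepsilon^2)$. ∎

### B. Proof of Lemma 4

Consider any code of length n. From now on, $U_i=(M_{i0},M_{i1})$, $V_i=M_{i2}$, $U=(U_1,U_2)$ and $V=(V_1,V_2)$. By Fano's inequality, it suffices to bound

$$\sigma=\tfrac1n\big[I(U;Y^n)+I(V;Z^n)\big]$$

uniformly over codes. We may assume σ ≥ T. Define Δ ≥ 0 by

$$n\Delta=\sum_t[H(Y_t)+H(Z_t)]-H(Y^n)-H(Z^n)+I(X^n;Y^n|U)+I(X^n;Z^n|V).$$

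Then $\sigma=\langle I(X_t;Y_t)+I(X_t;Z_t)\rangle-\Delta$. By (8) and (4),

$$T\le\sigma\le T-c\langle|\mu|^2\rangle-\Delta+O(\varepsilon\langle|\rho|\rangle+\varepsilon^2). \tag{14}$$

To bound $\rho_1$, replace transmitter 2 and its messages by an independent copy. Let $Z^{*n}$ be the resulting output at receiver 2. The messages intended for this output are independent of U. Hence (7) gives

$$\sum_tI(Y_t;Z_t^*)\le\sum_t[H(Y_t)+H(Z_t^*)]-H(Y^n,Z^{*n})\le n\Delta .$$

On the other hand, $\operatorname{Cov}(Y_t,Z_t^*)=\alpha_1\beta_1\rho_{1t}+O(|\mu_t|+\varepsilon)$. The same argument applies to $\rho_2$. By Pinsker's inequality,

$$\langle|\rho|^2\rangle=O(\Lambda),\qquad\text{where }\Lambda=\Delta+\langle|\mu|^2\rangle+\varepsilon^2 .$$

Now (14) gives $\Lambda=O(\varepsilon\sqrt\Lambda)$. Therefore

$$\Delta,\quad\langle|\mu|^2\rangle,\quad\langle|\rho|^2\rangle\quad\text{are all }O(\varepsilon^2), \tag{15}$$

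and $\sigma\le T+O(\varepsilon^2)$. ∎

### C. Converse part of Theorem 2

We continue with a code satisfying σ ≥ T, and hence (15). Now π is uniform. Put

$$S_t=B_{1t}+B_{2t},\qquad G_t=g_1A_{1t}+g_2A_{2t}.$$

*Step 1: The inputs are hard to predict.* By (15), $H(Z^n)\ge n\log2-O(\varepsilon^2n)$. Let $\tilde Z^n$ be a further memoryless binary output, free of crosstalk, with conditional mean $\beta S_t/2$. Put $Q_t=(Z^{t-1},\tilde Z_{t+1}^n)$ and $x_t=\beta E[S_t|Q_t]$. Telescoping, as in the Csiszár sum identity [12], gives

$$H(\tilde Z^n)-H(Z^n)=\sum_t\big[H(\tilde Z_t|Q_t)-H(Z_t|Q_t)\big]=\sum_tE\big[\varphi(x_t+O(\varepsilon))-\varphi(x_t/2)\big].$$

Since $\varphi(x+e)\ge x^2/4-e^2/2$ and $\varphi(x/2)\le x^2/4$, we obtain

$$H(\tilde Z^n)\ge n\log2-O(\varepsilon^2n). \tag{16}$$

It follows that, for any random variable Q and each $K\in\{A_1,A_2,B_1,B_2\}$,

$$\big\langle E[K_t|Q]^2\big\rangle=O\big(\tfrac1nI(Q;K^n)+\varepsilon^2\big). \tag{17}$$

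To see this for $K=B_1$, generate $\tilde Z^n$ from $B_1^n$ and a copy of $B_2^n$ that is independent of everything else. By (16),

$$\sum_tE\varphi(E[\tilde Z_t|Q])\le n\log2-H(\tilde Z^n|Q)\le I(Q;B_1^n)+O(\varepsilon^2n).$$

Here $E[\tilde Z_t|Q]=\frac\beta2(E[B_{1t}|Q]+EB_{2t})$, and (15) controls the second summand. The other three cases are symmetric.

*Step 2: Enlarging the messages.* Let $Y^{\circ n}$ and $Z^{\circ n}$ be fresh copies of the outputs. Each letter is kept with probability $\theta=\sqrt\varepsilon$ and is otherwise erased. Put $U^+=(U,Y^{\circ n})$ and $V^+=(V,Z^{\circ n})$. By (7) and (15),

$$I(U^+;V^+)\le I(X^n;Y^{\circ n}|U)+I(X^n;Z^{\circ n}|V)=O(\varepsilon^2n). \tag{18}$$

Moreover,

$$I(U;Y^n)=I(U^+;Y^n)-I(X^n;Y^{\circ n}|U)+I(X^n;Y^{\circ n}|U,Y^n).$$

The last term is at most

$$\sum_tI(X_t;Y_t^\circ|U,Y^{t-1})=\theta I(X^n;Y^n|U)=O(\varepsilon^{5/2}n).$$

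The same holds for Z. With (18), this gives

$$n\sigma\le I(U^+;Y^n)+I(V^+;Z^n)-I(U^+;V^+)+O(\varepsilon^{5/2}n). \tag{19}$$

*Step 3: The enlarged messages nearly determine the inputs.* We have

$$\sum_tI(X_t;Y_t|U,Y^{\circ\,t-1})=\theta^{-1}I(X^n;Y^{\circ n}|U)=O(\varepsilon^{3/2}n).$$

By (6), the sums $A_{1t}+A_{2t}$ can therefore be estimated from $U^+$ with $O(\varepsilon^{3/2}n)$ expected errors. It remains to distinguish (+1, −1) from (−1, +1).

First, $I(X^n;Y^n|U,X_1^n)\le I(X^n;Y^n|U)=O(\varepsilon^2n)$. By (6), $A_2^n$ can be estimated from $(U,X_1^n,Y^n)$ with $O(\varepsilon^2n)$ expected errors. Fano's inequality, applied to each letter, gives

$$H(A_2^n|U_2)=H(A_2^n|U,X_1^n)=O\big(\varepsilon^2\log(1/\varepsilon)\,n\big)=O(\varepsilon^{3/2}n). \tag{20}$$

Let $A'^n$ be a conditionally independent copy of $A^n$ given $U^+$. Put $Q=(A_2^n,A_2'^n)$. The pair $(U_2,A_2^n)$ is independent of $A_1^n$, and $(U_2,A_2'^n)$ has the same law as this pair. Hence, by (20),

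$$I(Q;A_1^n)\le H(A_2'^n|U_2)=O(\varepsilon^{3/2}n).$$

Let $e_t$ indicate the event $A_{2t}\ne A'_{2t}$. The sums of the two copies differ at $O(\varepsilon^{3/2}n)$ positions in expectation. Wherever the sums agree and $e_t=1$, we must have $A_{1t}=-A_{2t}$. By the Cauchy–Schwarz inequality and (17),

$$\langle e\rangle-O(\varepsilon^{3/2})\le\langle-A_1A_2e\rangle\le\langle e\rangle^{1/2}\big\langle E[A_{1t}|Q]^2\big\rangle^{1/2}=\langle e\rangle^{1/2}\,O(\varepsilon^{3/4}).$$

So $\langle e\rangle=O(\varepsilon^{3/2})$. Consequently, all of $A^n$ can be estimated from $U^+$ with $O(\varepsilon^{3/2}n)$ expected errors. The same holds for $B^n$ and $V^+$. By (18) and Fano's inequality,

$$I(U^+,A^n;V^+,B^n)=O(\eta n),\qquad \eta=\varepsilon^{3/2}\log(1/\varepsilon)=o(\varepsilon). \tag{21}$$

*Step 4: The two receivers.* Let $Q=(U^+,A^n,Y^n)$. By (21) and (8), $I(Q;B^n)=o(n)$. Since $B_1^n$ and $B_2^n$ are independent, also $I(Q,B_2^n;B_1^n)=o(n)$.

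Apply (17) to Q and to $(Q,B_2^n)$. It shows that the conditional means of $B_{1t}$, $B_{2t}$ and $B_{1t}B_{2t}$ given Q all have average square o(1). The sum of their three squares is the χ² divergence of the conditional law of $B_t$ from the uniform law. Hence $\sum_tI(Q;B_t)=o(n)$.

Now (9), its counterpart for Z, (5) and (15) give

$$\tfrac1n\big[I(U^+;Y^n)+I(V^+;Z^n)\big]\le T+\varepsilon\, g\cdot\langle\rho\rangle+o(\varepsilon^2). \tag{22}$$

*Step 5: The cost of correlation.* Put $\xi_t=G_t+S_t$. Take a fresh output $\tilde Z^n$ driven by the true $B^n$. Draw a bit $J_t$ with mean $\sqrt\varepsilon\,(G_t+2\tilde Z_t/\beta)$. Then $J^n$ is a memoryless output of $X^n$ with conditional mean $\sqrt\varepsilon\,\xi_t$.

At time t, let $P_0$, $P_U$ and $P_V$ denote conditional expectation given $J^{t-1}$, $(U^+,J^{t-1})$ and $(V^+,J^{t-1})$, respectively. We have

$$I(U^+;V^+)\ge I(U^+;J^n)+I(V^+;J^n)-I(X^n;J^n).$$

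By the chain rule, this becomes

$$\tfrac1nI(U^+;V^+)\ge\big\langle\varphi(\sqrt\varepsilon P_U\xi)+\varphi(\sqrt\varepsilon P_V\xi)-\varphi(\sqrt\varepsilon\,\xi)-\varphi(\sqrt\varepsilon P_0\xi)\big\rangle. \tag{23}$$

We need three estimates.

(a) By Step 3, $\langle|G-P_UG|\rangle$ and $\langle|S-P_VS|\rangle$ are $O(\varepsilon^{3/2})$.

(b) We have $I(V^+,J^n;A^n)=O(\varepsilon n)$, by (21) and because each $J_t$ carries O(ε) information. So (17) gives $\langle(P_0G)^2\rangle\le\langle(P_VG)^2\rangle=O(\varepsilon)$.

(c) The sequence $J^{t-1}$ is a randomized function of $(A^n,\tilde Z^{t-1})$. By Jensen's inequality, (16) and (21),

$$\langle(P_0S)^2\rangle\le\langle(P_US)^2\rangle\le\big\langle E[S_t|U^+,A^n,\tilde Z^{t-1}]^2\big\rangle\le\frac{8}{\beta^2n}\big[n\log2-H(\tilde Z^n|U^+,A^n)\big]=O(\eta).$$

Expand φ in (23) to fourth order. All variables are bounded, so the remainder is $O(\varepsilon^3)$.

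For the quadratic terms, (a) and Jensen's inequality give

$$\langle(P_U\xi)^2\rangle\ge\langle G^2\rangle+2\langle GS\rangle+\langle(P_0S)^2\rangle-O(\varepsilon^{3/2}),$$

$$\langle(P_V\xi)^2\rangle\ge\langle S^2\rangle+2\langle GS\rangle+\langle(P_0G)^2\rangle-O(\varepsilon^{3/2}).$$

Subtract $\langle\xi^2\rangle+\langle(P_0\xi)^2\rangle$ from their sum. By (b) and (c), $\langle P_0G\cdot P_0S\rangle=O(\sqrt{\varepsilon\eta})=o(\varepsilon)$. So the quadratic terms contribute at least $\varepsilon\langle GS\rangle-o(\varepsilon^2)$ to (23).

For the quartic terms, (a)–(c) show that $P_U\xi-G$, $P_V\xi-S$ and $P_0\xi$ have average absolute value o(1). By (15), the average law of $X_t$ tends to π. Since $E_\pi G^2=|g|^2$ and $E_\pi S^2=2$, these terms contribute

$$\frac{\varepsilon^2}{12}E_\pi\big[G^4+S^4-(G+S)^4\big]+o(\varepsilon^2)=-|g|^2\varepsilon^2+o(\varepsilon^2).$$

Finally, the independence of the transmitters and (15) give $\langle GS\rangle=g\cdot\langle\rho\rangle+O(\varepsilon^2)$. Therefore

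$$\tfrac1nI(U^+;V^+)\ge\varepsilon\,g\cdot\langle\rho\rangle-|g|^2\varepsilon^2-o(\varepsilon^2). \tag{24}$$

Substituting (22) and (24) in (19) yields $\sigma\le T+|g|^2\varepsilon^2+o(\varepsilon^2)$, uniformly in n and in the code. ∎

## REFERENCES

[1] R. Khosravi-Farsani and F. Marvasti, "Interference networks with general message sets: A random coding scheme," arXiv preprint, July 2011.

[2] D. Slepian and J. K. Wolf, "A coding theorem for multiple access channels with correlated sources," *Bell Syst. Tech. J.*, vol. 52, 1973.

[3] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 3, 1979.

[4] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of the Han–Kobayashi achievable region for interference channels," arXiv:1502.02589, 2015.

[5] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

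[6] T. Philosof and R. Zamir, "On the loss of single-letter characterization: The dirty multiple access channel," *IEEE Trans. Inf. Theory*, vol. 55, no. 6, 2009.

[7] C. Huang, V. R. Cadambe, and S. A. Jafar, "Interference alignment and the generalized degrees of freedom of the X channel," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, 2012.

[8] S. Liu, C. Nair, and L. Xia, "Interference channels with very weak interference," in *Proc. IEEE ISIT*, 2014.

[9] X. Qu, L. Fan, J. Chen, J. Wang, and Z. Dong, "Local stability of treating interference as noise: An explicit sum-capacity guarantee," arXiv:2611.35489, 2026.

[10] M. Rupf and J. L. Massey, "Optimum sequence multisets for synchronous code-division multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 40, no. 4, 1994.

[11] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, 2022.

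[12] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
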